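# Lossy Computing of Boolean Functions with Adaptive Fractional Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder may measure only a given fraction of the samples of each of several correlated memoryless sources, and must describe a function of the sources over a rate-limited link. This paper lets the encoder choose every sample in light of all the values it has already seen, anywhere in the block. The rate-distortion function is determined for binary reconstructions and bounded distortion measures, for all source distributions and sampling budgets. This covers every Boolean function under Hamming distortion. The answer is a single-letter directed information, which charges for the values that are measured but not for the decisions to measure them. It is attained by a code that turns these decisions into stopping times of random walks known to the decoder. Sampling each time index on its own and compressing afterwards can require an arbitrarily large multiple of the optimal rate. Finally, a rank argument shows that the formula can fail for a 32-letter reconstruction alphabet, and by an unbounded factor as the alphabet grows.

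## I. Introduction

A sensor spends energy both on taking measurements and on sending bits. Liu, Simeone and Erkip [1] captured the two costs in the problem of *lossy computing with fractional sampling*. There, an encoder measures $n\theta_k$ of the $n$ samples of each source $S_k$ and sends $nR$ bits, from which a decoder estimates a symbol-by-symbol function $T$ of the sources. They found the rate-distortion function when the samples are selected before anything is observed.

A sensor need not commit itself in this way. To compute the AND of two bits, it can skip $S_2$ wherever it has found $S_1=0$. It can also compress part of the data first and let the resulting codeword decide where to look next. The decoder then does not know which samples were taken, and decisions at different time indices become coupled. We call this setting *adaptive fractional sampling*.

Two answers suggest themselves. The first is the minimum of $I(S;\hat T)$ over randomized rules that handle one time index within the budget. This is too small: reading a fair bit with probability $\theta$ and guessing otherwise gives $I(S;\hat T)=O(\theta^2)$, whereas we will see that the resulting distortion requires rate $\theta$. The second is to sample each index by its own adaptive rule and then apply an indirect source code [2]. This can be too large by any factor. For binary reconstructions, the correct answer is

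$$
\min\ \sum_j I(\text{$j$th value read};\ \hat T\mid \text{earlier values, and the first $j$ decisions}).
$$

Among related models, the samplers of Boda and Narayan [3] either ignore the source or may consult components that they do not select. In source coding with a side information "vending machine" [4], costly actions control the side information at the decoder. Adaptive versions of that model are studied in [5], [6]. Here the adaptive measurements belong to the encoder, which knows only what it has paid for. To our knowledge, these works do not determine the resulting trade-off.

The paper is organized as follows. Section II defines the model. Section III gives a lower bound for every finite reconstruction alphabet and shows that it is exact for binary reconstructions (Theorem 1). Section IV applies the result to the binary examples of [1]. Section V shows that a restriction on the reconstruction alphabet is necessary (Theorem 2). The longer proofs are in the appendices.

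## II. System Model

Let $S=(S_1,\dots,S_m)$ have an arbitrary distribution on standard Borel alphabets, so that both discrete and Gaussian sources are allowed. The vectors $(S_{1,i},\dots,S_{m,i})$, $i=1,\dots,n$, are independent copies of $S$. The decoder wants $T_i=f(S_{1,i},\dots,S_{m,i})$. The reconstruction alphabet $\hat{\mathcal T}$ is finite, and the distortion measure satisfies $0\le d(t,\hat t)\le d_{\max}<\infty$. The sampling budget is $\theta=(\theta_1,\dots,\theta_m)\in[0,1]^m$. All maps are measurable, logarithms are to base 2, and $h$ is the binary entropy function.

*Definition 1:* An $(n,R,D,\theta)$ code consists of the following.

- A sampler. At each step, as a function of the values seen so far, it either halts or selects a new pair $(k,i)$ and learns $S_{k,i}$. It never measures more than $n\theta_k$ samples of source $k$.
- An encoder, which maps the measured values to a message $M$ taking at most $2^{nR}$ values.
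- A decoder, which maps $M$ to $\hat T^n$ so that $\frac1n\sum_i E[d(T_i,\hat T_i)]\le D$.

*Definition 2:* The rate-distortion function $R(D,\theta)$ is the infimum of the rates $R$ such that, for every $\epsilon>0$ and all large $n$, an $(n,R,D+\epsilon,\theta)$ code exists. The infimum of the empty set is $\infty$.

*Remark 1:* The sampler may visit the indices in any order and may return to an index. The model of [1] is the case $m=2$ with a sampler that ignores the values it sees.

## III. Rate-Distortion Trade-Off with Adaptive Fractional Sampling

We first define the single-letter objects.

*Definition 3:* A *strategy* $\pi$ acts on one copy of $S$. For $j=1,\dots,m$, it draws an action $A_j\in\{0,1,\dots,m\}$ from a distribution $\pi(\cdot\mid G_{j-1})$ and observes $O_j=S_{A_j}$. Here

$$G_j=(A_1,O_1,\dots,A_j,O_j)$$

is the *record*, and $S_0$ is a constant. Action $0$ means "stop" and is repeated once chosen, and no source is measured twice. Finally, the strategy draws $\hat T$ from $\pi(\cdot\mid G_m)$. We write $D(\pi)=E[d(T,\hat T)]$, let $\theta_k(\pi)$ be the probability that $S_k$ is measured, and set

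$$
I(\pi)=\sum_{j=1}^m I(O_j;\hat T\mid G_{j-1},A_j). \tag{1}
$$

We then define

$$
R^*(D,\theta)=\lim_{\epsilon\downarrow0}\ \inf\{I(\pi):\ D(\pi)\le D+\epsilon,\ \theta_k(\pi)\le\theta_k\text{ for all }k\}. \tag{2}
$$

The sum (1) is a causally conditioned form of directed information [7]. By the chain rule,

$$
I(\pi)=I(G_m;\hat T)-\sum_{j=1}^m I(A_j;\hat T\mid G_{j-1}). \tag{3}
$$

Thus (1) omits whatever the random decisions reveal about the reconstruction. Below, $p(o\mid g,a)$ denotes the conditional law of $S_a$ given the source values listed in $g$.

**Lemma 1:** For finite source alphabets, one may set $\epsilon=0$ in (2), and $R^*(D,\theta)$ is the minimum of a continuous convex function over a polytope.

*Proof:* The laws of $(G_m,\hat T)$ produced by strategies are the distributions on admissible records and outputs that satisfy the linear equations $P(g,a,o)=P(g,a)\,p(o\mid g,a)$. On this polytope, $D(\pi)$, $\theta_k(\pi)$ and $H(O_j\mid G_{j-1},A_j)$ are linear, while $H(O_j\mid G_{j-1},A_j,\hat T)$ is continuous and concave. Compactness removes $\epsilon$. ∎

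**Lemma 2:** For every finite reconstruction alphabet, $R(D,\theta)\ge R^*(D,\theta)$.

*Proof:* Take an $(n,R,D,\theta)$ code. Let $\Gamma_t$ list the positions and values of the first $t$ measurements, padded with blanks after the sampler halts, and let $O'_t$ be the $t$th value. The $t$th position is a function of $\Gamma_{t-1}$, so

$$
nR\ge H(M)\ge\sum_{t=1}^{mn} I(O'_t;M\mid\Gamma_{t-1}). \tag{4}
$$

Let $A_{ij}$ and $O_{ij}$ be the source and the value in the $j$th measurement made at index $i$, and let $F_{ij}$ be the list $\Gamma$ just before that measurement. If there is no such measurement, put $A_{ij}=0$, $O_{ij}=S_0$ and $F_{ij}=\Gamma_{mn}$. Define $G_{ij}$ from these as in Definition 3. The list $\Gamma_{t-1}$ determines whether step $t$ is the $j$th measurement at index $i$. Splitting each term of (4) according to these events and regrouping, the sum becomes $\sum_{i,j}I(O_{ij};M\mid F_{ij})$.

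The indices are independent, and positions depend only on values already seen. Hence, given $\Gamma_t$, the source vector at index $i$ has its conditional law given the components measured so far at that index. In particular, given $F_{ij}$, the value $O_{ij}$ has law $p(\cdot\mid G_{i,j-1},A_{ij})$, and $F_{ij}$ determines $(G_{i,j-1},A_{ij})$. With $J$ independent and uniform on $\{1,\dots,n\}$, it follows that

$$
\begin{aligned}
R&\ge\sum_j I(O_{Jj};M\mid F_{Jj},J)\\
&=\sum_j I(O_{Jj};M,F_{Jj},J\mid G_{J,j-1},A_{Jj})\\
&\ge\sum_j I(O_{Jj};\hat T_J\mid G_{J,j-1},A_{Jj}).
\end{aligned}
$$

Let $\pi$ consist of the conditional laws of $A_{Jj}$ given $G_{J,j-1}$ and of $\hat T_J$ given $G_{Jm}$. This strategy reproduces the law of $(G_{Jm},\hat T_J)$, so $I(\pi)\le R$ and $\theta_k(\pi)\le\theta_k$. Under both the code and $\pi$, the source vector given the record and the output has its conditional law given the recorded values. Therefore $D(\pi)\le D$. ∎

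The main result is that this bound is exact for binary reconstructions.

**Theorem 1:** If $|\hat{\mathcal T}|=2$, then for every source distribution, bounded distortion measure, budget $\theta$ and distortion level $D$,

$$
R(D,\theta)=R^*(D,\theta).
$$

*Proof:* See Appendix A. ∎

The difficulty lies in the term subtracted in (3). An encoder that draws its actions privately and then compresses the records pays for this term. An encoder that announces its actions reveals information about the values on which they depend.

Our code does neither. Over many rounds, it conveys for each index a stream of bits that resemble very noisy copies of the final reconstruction. The encoder's probability that this reconstruction will be 1 then performs a random walk. The encoder takes its next action when the walk leaves an interval, and the side of the exit selects the action. The interval depends on the encoder's record, but the stream has the same form before and after the exit. The decoder never needs to learn when or what the encoder measured.

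The stopping rule is a Skorokhod embedding [8]. That any distribution of beliefs about a binary state with the correct mean can be produced by stopping a single observation process was used in information economics by Morris and Strack [9]. Here it allows one public stream to serve all private records at once.

For comparison, suppose that each index is sampled on its own, by strategies time-shared through a variable $Q$, and that the records are then compressed. Indirect source coding [2] gives, for finite alphabets, the rate

$$
R_{\rm sep}(D,\theta)=\min I(G_m;\hat T\mid Q), \tag{5}
$$

where the distortion and the budget are met on average over $Q$.

**Proposition 1:** For every $C$, there are four binary sources, a Boolean function, a budget $\theta$ and a Hamming distortion level $D$ such that $0<R(D,\theta)<\infty$ and $R_{\rm sep}(D,\theta)\ge C\,R(D,\theta)$.

*Proof:* See Appendix B. ∎

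## IV. Binary Sources

We now take the setting of [1, Sec. V]. The sources $S_1,S_2$ are fair bits with $\Pr[S_1\ne S_2]=p$, and the distortion measure is Hamming. We assume $0<p<1/2$.

### A. Computation of $T=S_1\oplus S_2$

**Proposition 2:** Let $t=\min(\theta_1,\theta_2)>0$. For $(1-t)p\le D\le p$,

$$
R(D,\theta)=t\left[h(p)-h\!\left(p-\frac{p-D}{t}\right)\right], \tag{6}
$$

and smaller distortions are not achievable. Fixed sampling with maximum overlap is thus optimal among all adaptive samplers.

*Proof:* Let $\mathcal E$ be the event that a strategy measures both sources, and let $t'\le t$ be its probability. The pair $(G_1,A_2)$ determines $\mathcal E$ and is independent of $T$. Off $\mathcal E$, the error probability is at least $p$. Hence $D\ge(1-t')p$, and for $D<p$ the error probability on $\mathcal E$ is at most $p-(p-D)/t'$.

On $\mathcal E$, the variables $O_2$ and $T$ determine each other given $G_1$, so $I(\pi)\ge t' I(T;\hat T\mid\mathcal E)$. By the Bernoulli rate-distortion function, this is at least (6) with $t'$ in place of $t$. That expression is nonincreasing in $t'$, because $u\mapsto h(p)-h(p-u)$ is convex and vanishes at zero. Measuring both sources at $nt$ fixed indices attains (6). ∎

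### B. Computation of $T=S_1\wedge S_2$

For the AND, Theorem 1 and Lemma 1 give the whole trade-off as a convex program. The following case has a closed form.

**Proposition 3:** Let $\theta=(1,t)$ with $0\le t\le1/2$. The least achievable distortion is $D_{\min}=p(1/2-t)$, and

$$
R(D_{\min},\theta)=h\!\left(\tfrac12-pt\right)-\tfrac12h(2pt)+t\,h(p), \tag{7}
$$

$$
R_{\rm sep}(D_{\min},\theta)=1-2t+2t\,h\!\left(\tfrac{1-p}{2}\right). \tag{8}
$$

The rate (7) is strictly smaller than (8) for $0<t<1/2$.

*Proof:* Given that $S_1=1$ and $S_2$ is not measured, the error probability is at least $p$. This event has probability at least $1/2-t$, so $D(\pi)\ge p(1/2-t)$.

Equality determines the strategy. It measures $S_1$ first and outputs 0 if $S_1=0$. If $S_1=1$, it measures and outputs $S_2$ with probability $2t$, and outputs 1 otherwise. The two terms of (1) are then $h(1/2-pt)-h(2pt)/2$ and $t\,h(p)$, which gives (7).

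In (5), every time-shared strategy must have this form, with parameters $t_Q\in[0,1/2]$ of mean $t$. The rate is $E[h(1/2-pt_Q)]$. By concavity it is least when $t_Q\in\{0,1/2\}$, which gives (8).

Finally, (7) and (8) agree at $t=0$ and $t=1/2$. The second is linear in $t$, while the first has second derivative $2p^2/(u(1+u)\ln2)>0$, where $u=2pt$. ∎

### C. Numerical Results

The table evaluates Proposition 3 at $\theta=(1,1/4)$. For reference, the least distortion with fixed sampling is $p(1-t)/2$ [1, Sec. V-B], and the strategy above has $I(S;\hat T)=h(1/2-pt)-(p/2)h(2t)$.

| $p$ | $D_{\min}$, fixed | $D_{\min}$, adaptive | $I(S;\hat T)$ | $R$ | $R_{\rm sep}$ |
|---|---|---|---|---|---|
| 0.1 | 0.0375 | 0.025 | 0.948 | 0.972 | 0.996 |
| 0.2 | 0.075 | 0.05 | 0.893 | 0.939 | 0.985 |
| 0.4 | 0.15 | 0.1 | 0.771 | 0.853 | 0.941 |

## V. Larger Reconstruction Alphabets

With more than two reconstruction symbols, the encoder's belief moves in several dimensions, and different records may call for different directions. One might hope that a better code would overcome this, since the order of the measurements can carry a great deal of information. The next result shows that in general no code does.

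Fix $\ell\ge2$. One source, $X$, is uniform on $\{1,\dots,\ell\}$ and has budget 1. The others are fair bits $Y_v$, $v\in\{0,1\}^{\ell-1}$, each with budget $2^{-(\ell-1)}$. All sources are independent. Let $T=S$ and $\hat{\mathcal T}=\{0,1\}^\ell$. For $z\in\{0,1\}^\ell$, write $z(x)$ for its $x$th bit and $z(-x)$ for the string of the remaining bits. The distortion is

$$
d(S,z)=1\{z(X)\ne Y_{z(-X)}\}. \tag{9}
$$

In words, the reconstruction must contain an address and the bit stored at that address, in a layout dictated by $X$.

**Theorem 2:** For this problem,

$$
R^*(0,\theta)\le1\qquad\text{and}\qquad R(0,\theta)\ge\tfrac12\log\ell .
$$

In particular, $R\ne R^*$ for $\ell=5$, where $|\hat{\mathcal T}|=32$, and the ratio $R/R^*$ is unbounded in $\ell$.

*Proof:* See Appendix C. ∎

## VI. Conclusions

We determined the trade-off among rate, distortion and sampling budgets under fully adaptive sampling, whenever the reconstruction is binary. The optimal code interleaves sampling and compression, and its advantage over a separate design is unbounded. The same formula is a lower bound for all finite reconstruction alphabets, but can be far from the truth for large ones. Whether it is exact for alphabets of 3 to 31 letters remains open, as do the adaptive versions of the quadratic Gaussian and multi-hop problems of [1].

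## Appendix A: Proof of Theorem 1

By Lemma 2, only achievability remains. Let $\hat{\mathcal T}=\{0,1\}$, fix a strategy $\pi$ within the budget, and fix $\gamma\in(0,1)$. We construct, for all large $n$, codes within the budget that have rate $I(\pi)+3\gamma$ and distortion $D(\pi)+O(\gamma)$. By (2), this suffices.

Flipping the output with a small probability $\eta>0$ does not increase (1), by data processing, and changes the distortion by at most $\eta d_{\max}$. We may therefore assume that $\pi(1\mid G_m)\in[\eta,1-\eta]$.

Let $\beta(g)$ be the probability that $\pi$ outputs 1 given record $g$, and let $\beta(g,a)$ be this probability given also the next action $a$. We define both by backward recursion, so they lie in $[\eta,1-\eta]$ and satisfy

$$
\beta(g)=\sum_a\pi(a\mid g)\,\beta(g,a). \tag{10}
$$

For $q\in(0,1)$, write $q[1]=q$ and $q[0]=1-q$. Then $I(\pi)=E[\iota(G_m,\hat T)]$ for the bounded function

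$$
\iota(G_m,z)=\sum_{j=1}^m\log\frac{\beta(G_j)[z]}{\beta(G_{j-1},A_j)[z]}. \tag{11}
$$

### A. A process for one index

Fix $\delta\in(0,1)$. Let $W(b\mid z)$ equal $(1+\delta)/2$ if $b=z$ and $(1-\delta)/2$ otherwise, and put $\lambda=(1+\delta)/(1-\delta)$.

The encoder holds a number $q\in(0,1)$. To *emit a bit*, it draws $B$ and updates $q$ according to

$$
\Pr[B=b]=\sum_z q[z]W(b\mid z),\qquad
q^{\rm new}[z]=\frac{q[z]\,W(B\mid z)}{\sum_{z'}q[z']W(B\mid z')}. \tag{12}
$$

Under these updates $q$ is a martingale. Each update multiplies the odds $q/(1-q)$ by $\lambda^{\pm1}$, and multiplies each $q[z]$ by a factor in $[1/\lambda,\lambda]$.

Let $Q=(Q_1,\dots,Q_m)$ be independent uniform variables on $[0,1]$, independent of $S$ and known to the decoder. The process has $m$ phases. Phase $j$ starts from the record $g=G_{j-1}$ and sets $q=\beta(g)$. It then uses $Q_j$ to select one of the following.

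- A single action $a$ with $\beta(g,a)=\beta(g)$, with probability $\pi(a\mid g)$. This action is taken at once.
- A pair of actions $(a,a')$ with $\beta(g,a)<\beta(g)<\beta(g,a')$, with probability

$$
\frac{\pi(a\mid g)\,\pi(a'\mid g)\,\big(\beta(g,a')-\beta(g,a)\big)}{c(g)}. \tag{13}
$$

In the second case, bits are emitted until $q\le\beta(g,a)$ or $q\ge\beta(g,a')$, and the action is $a$ or $a'$ respectively. The normalizing constant is

$$
c(g)=\sum_a\pi(a\mid g)\big(\beta(g,a)-\beta(g)\big)^+=\sum_a\pi(a\mid g)\big(\beta(g)-\beta(g,a)\big)^+,
$$

where the two sums agree by (10). This equality also shows that the selection probabilities add up to one. If $c(g)=0$, only single actions occur. The phase ends with the measurement of $O_j=S_{A_j}$.

After phase $m$, the encoder sets $q=\beta(G_m)$ and emits bits forever. By Bayes' rule, this is equivalent to drawing $Z\sim{\rm Bernoulli}(\beta(G_m))$ and emitting independent bits with law $W(\cdot\mid Z)$. In that description, $q$ is the posterior probability that $Z=1$.

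Let $B_1,B_2,\dots$ be all the emitted bits in order. The decoder will receive the first $N$ of them, with $N$ even. It outputs the majority $\hat Z$ of the last $N/2$, breaking ties arbitrarily.

### B. Distortion and sampling cost

Suppose the pair $(a,a')$ is selected. The walk overshoots its threshold by at most $\lambda-1$. By optional stopping, as $\delta\to0$ the probability of taking $a$ tends to

$$
\frac{\beta(g,a')-\beta(g)}{\beta(g,a')-\beta(g,a)}.
$$

Multiplying by (13) and summing over $a'$ gives $\pi(a\mid g)$. The calculation for the upper action is symmetric. Hence the action probabilities converge to those of $\pi$ at every record. By bounded convergence, the law of $(S,G_m,Z)$ converges in total variation to the law of $(S,G_m,\hat T)$ under $\pi$. Actions of probability zero under $\pi$ are never taken.

Let $\mathcal E$ be the event that all $m$ phases end within the first $N/2$ bits. If $\lambda^K\ge\eta^{-2}$, then $K$ consecutive ones end any phase, and such a run has conditional probability at least $((1-\delta)/2)^K$. For fixed $\delta$, it follows that $\Pr[\mathcal E^c]$ decays exponentially in $N$. Also, $\Pr[\hat Z\ne Z\mid\mathcal E]\to0$ by the law of large numbers.

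### C. Information carried by the bits

Given $S$ and $Q$, every action and every value of $q$ is a function of the bits emitted so far. Thus $P(B^N\mid S,Q)$ is the product of the probabilities in (12). For either value of $z$, the $t$th factor equals

$$
W(B_t\mid z)\,\frac{q[z]}{q^{\rm new}[z]}.
$$

These ratios telescope within each phase. Let $q_j$ be the value of $q$ at the end of phase $j$, and let $q_*$ be its value after $N$ bits. On $\mathcal E$,

$$
P(B^N\mid S,Q)=\prod_{t=1}^NW(B_t\mid z)\cdot\prod_{j=1}^m\frac{\beta(G_{j-1})[z]}{q_j[z]}\cdot\frac{\beta(G_m)[z]}{q_*[z]}. \tag{14}
$$

Either $q_j=\beta(G_{j-1},A_j)$, or this threshold lies between the last two values of $q$ in the phase. In both cases,

$$q_j[z]\ge\beta(G_{j-1},A_j)[z]/\lambda .$$

Now introduce the distribution

$$
r(b^N)=\sum_z\beta(G_0)[z]\prod_{t=1}^NW(b_t\mid z),
$$

which does not depend on the source. Keeping only its term $z=Z$ and using (11) and (14), we obtain on $\mathcal E$

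$$
\log\frac{P(B^N\mid S,Q)}{r(B^N)}\le\iota(G_m,Z)+m\log\lambda+\log\frac1{q_*[Z]}. \tag{15}
$$

Off $\mathcal E$, the left side is at most $N\log\lambda$. Given $\mathcal E$, the mean of the last term in (15) is the conditional entropy of $Z$ given $(S,Q,B^N)$. By Fano's inequality, it is at most $h(\Pr[\hat Z\ne Z\mid\mathcal E])$.

The mean of the left side of (15) is at least $I(S;B^N\mid Q)$. Therefore

$$
\limsup_{N\to\infty}I(S;B^N\mid Q)\le E[\iota(G_m,Z)]+m\log\lambda ,
$$

and the right side tends to $I(\pi)$ as $\delta\to0$.

Choose $\delta$ small and then $N$ large, and stop the process after $N$ bits. It then satisfies

$$
I(S;B^N\mid Q)\le I(\pi)+\gamma,\qquad E[d(T,\hat Z)]\le D(\pi)+\gamma, \tag{16}
$$

and it measures $S_k$ with probability at most $(1+\gamma)\theta_k$.

### D. The block code

We use the conditional form of the strong functional representation lemma of Li and El Gamal [10]. For random variables $(X,Y,U)$ with $I=I(X;Y\mid U)<\infty$, there is a variable $\Omega$, independent of $(X,U)$, such that $Y$ can be represented as a function of $(X,U,\Omega)$ and

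$$
H(Y\mid U,\Omega)\le I+\log(I+1)+4. \tag{17}
$$

Run the process on $b$ indices in parallel, one bit per round. In round $t$, let $X$ be the vector of current values of $q$ and let $Y$ be the vector of new bits. Let $U$ consist of the $b$ copies of $Q$ and all earlier bits. The encoder computes $X$ from $U$ and the samples it has already measured. It generates $Y$ by the representation above, using a fresh shared variable $\Omega_t$ that is independent of everything else.

This reproduces exactly the law of $b$ independent copies of the process. At each index, $q$ is a function of $(S,Q,B^{t-1})$, and the law of $B_t$ depends on these variables only through $q$. Hence

$$
I(X;Y\mid U)=b\,I(S;B_t\mid Q,B^{t-1})\le b .
$$

Let $\bar\Omega$ collect all the shared randomness, including the copies of $Q$. Summing (17) over the rounds gives, for large $b$,

$$
H(\hat Z^b\mid\bar\Omega)\le b\,I(S;B^N\mid Q)+N\big(\log(b+1)+4\big)\le b\big(I(\pi)+2\gamma\big).
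$$

For block length $n$, apply this procedure independently to $\lfloor(1-\gamma)n/b\rfloor$ groups of $b$ indices. At the remaining indices, measure nothing and output 0. By the law of large numbers, two events have probability tending to one:

- The output sequence has conditional probability at least $2^{-n(I(\pi)+3\gamma)}$ given the shared randomness.
- All budgets are met, since the expected number of samples of source $k$ is at most $(1-\gamma^2)n\theta_k$.

At most $2^{n(I(\pi)+3\gamma)}$ sequences have the first property, and the encoder sends the index of its sequence among them. If the sequence is not among them, or if a budget is about to be exceeded, it halts and sends an arbitrary message.

By (16), the expected distortion is at most $D(\pi)+\gamma+(\gamma+o(1))d_{\max}$. The rate and budget constraints hold for every value of the shared randomness. Fixing a value for which the distortion is at most its mean gives the required deterministic code. ∎

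## Appendix B: Proof of Proposition 1

Fix $\kappa\in(0,1)$, and choose $\alpha\in(0,1/4]$ with $h(\alpha)\le\kappa^2$. Let $S_1$, $F$ and $S_4$ be independent, where:

- $S_1$ is a fair bit;
- $F\in\{0,1,*\}$, with $\Pr[F=0]=\Pr[F=1]=\alpha$;
- $S_4\sim{\rm Bernoulli}(1/2-\nu)$, with $\nu>0$ small.

Put $S_2=1\{F=1\}$ and $S_3=1\{F=0\}$. Let $T=F$ if $F\ne*$, and $T=S_1\oplus S_4$ otherwise. The budget is $(1,\frac12,\frac12,0)$. Since $S_4$ is never measured, the distortion of any time-shared strategy is $\frac12-\alpha+e-\nu c$, where

$$
e=\Pr[F\ne*,\ \hat T\ne F],\qquad c=E\big[(-1)^{\hat T\oplus S_1}1\{F=*\}\big].
$$

Set $c_0=(1-2\alpha)\kappa$ and $D=\frac12-\alpha-\nu c_0$.

*Joint design.* Measure $S_1$, and draw a bit $V$ that equals $S_1$ with probability $(1+\kappa)/2$. If $V=0$, measure $S_2$ and output it. If $V=1$, measure $S_3$ and output $1-S_3$. This strategy meets the budget, with $e=0$ and $c=c_0$. By Theorem 1 and the inequality $h(u)\ge4u(1-u)$,

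$$
R(D,\theta)\le I(S_1;V)+h(\alpha)\le2\kappa^2 .
$$

The rate is positive because $T$ is a fair bit and $D<1/2$.

*Separate design.* Distortion at most $D$ requires $c\ge c_0$ and $e\le\nu$. The triples $(I(G_m;\hat T\mid Q),e,c)$ attainable within the budget form a compact set that does not depend on $\nu$. Hence $\liminf_{\nu\to0}R_{\rm sep}(D,\theta)$ is at least the minimum rate subject to $e=0$ and $c\ge c_0$.

The condition $e=0$ forces at least one of $S_2,S_3$ to be measured almost surely. The budget then forces exactly one. The output must be $S_2$ or $1-S_3$ accordingly, so it is a function of the record, and the rate is $H(\hat T\mid Q)$.

Let $u_Q=\min_z\Pr[\hat T=z\mid Q]$. The bit $S_1$ is fair and independent of $(Q,F)$, and $\hat T=F$ whenever $F\ne*$. Therefore

$$
c=E\big[(-1)^{\hat T\oplus S_1}\big]\le E[2u_Q]\le E[h(u_Q)]=H(\hat T\mid Q).
$$

The limiting rate is thus at least $c_0\ge\kappa/2$. For small $\nu$, the ratio $R_{\rm sep}/R$ exceeds $1/(5\kappa)$, and $\kappa$ was arbitrary. ∎

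## Appendix C: Proof of Theorem 2

For the first claim, measure $X$, draw a uniform address $V$, and measure $Y_V$. Output the string $Z$ with $Z(-X)=V$ and $Z(X)=Y_V$. This strategy meets the budget and has zero distortion. The string $Z$ is uniform and independent of $X$, so (1) equals $0+1=1$.

For the second claim, take an $(n,R,\epsilon,\theta)$ code with $\epsilon\le1/40$. We may assume that it measures all of $X^n$ first. It then makes at most $n$ further measurements, which we call *queries*.

### A. Reduction to decision trees

Call index $i$ *unchecked* if the address $\hat T_i(-X_i)$ is not queried at that index. An unchecked index is in error with conditional probability $1/2$, so the expected number of unchecked indices is at most $2\epsilon n$. Since there are at most $n$ queries, the indices queried more than once are no more numerous than those never queried, and the latter are unchecked.

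For the analysis, extend the sampler so that at the end it queries a fixed address at each index not yet queried. Define $Z_i\in\{0,1\}^\ell$ by letting $Z_i(-X_i)$ be the address of the first query at index $i$, and $Z_i(X_i)$ its answer. Then $Z_i=\hat T_i$ unless $i$ is unchecked, queried more than once, or in error. The expected number of indices with $Z_i\ne\hat T_i$ is therefore at most $5\epsilon n$.

Let $\mathcal C$ be the set of sequences that differ from some decoder output in at most $20\epsilon n$ indices. By Markov's inequality and counting,

$$
\Pr[Z^n\in\mathcal C]\ge\tfrac34,\qquad \log|\mathcal C|\le n\big(R+h(20\epsilon)+20\epsilon\ell\big). \tag{18}
$$

Every query returns a fresh fair bit. The law of $(X^n,Z^n)$ is thus unchanged if the $j$th query at index $i$ is answered by $U_{ij}$, where these are independent fair bits. Fix all $U_{ij}$ with $j\ge2$ so that the probability in (18) remains at least $3/4$, and write $u_i=U_{i1}$.

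For each value $x$ of $X^n$, we now have a complete binary decision tree that reads $u_1,\dots,u_n$ in an adaptive order. Each leaf is labeled by a sequence $z$. It satisfies $z_i(x_i)=u_i$, and *the other bits of $z_i$ are fixed before $u_i$ is read*. Call a leaf *good* if its label lies in $\mathcal C$. On average over $x$, at least three quarters of the leaves are good.

### B. A common branching set

Say that a tree *shatters* $J\subseteq\{1,\dots,n\}$ if it has a subtree with the same root such that:

- both children are kept at nodes that read $u_i$ with $i\in J$;
- one child is kept at every other internal node;
- all its leaves are good.

A tree shatters at least as many sets as it has good leaves. This is Pajor's counting argument [11], applied to trees as in [12], and it follows by induction on the depth. A good leaf shatters the empty set. If the root reads $u_i$ and its children shatter the families $\mathcal F_0$ and $\mathcal F_1$, then the tree shatters every set in $\mathcal F_0\cup\mathcal F_1$. It also shatters $J\cup\{i\}$ for every $J\in\mathcal F_0\cap\mathcal F_1$. This gives $|\mathcal F_0|+|\mathcal F_1|$ distinct sets.

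For independent uniform $x$ and $J$, the tree of $x$ therefore shatters $J$ with probability at least $3/4$. Also, $|J|\ge n/2$ with probability at least $1/2$. So some fixed $J$ with $|J|\ge n/2$ is shattered for at least a quarter of all $x$. These sequences have at least $\ell^{|J|}/4$ distinct restrictions to $J$. Let $\mathcal X$ contain one such sequence for each restriction. For $x\in\mathcal X$, let $\mathcal L_x\subseteq\mathcal C$ be the set of leaf labels of a subtree that witnesses the shattering.

### C. The rank bound

The last step is in the spirit of Dvir's polynomial method for Kakeya sets [13]: a finite difference detects the direction of a line regardless of its position. For $x'\in\mathcal X$, define a function $\mathcal C\to\mathbb F_2$ by

$$
\phi_{x'}(z)=\prod_{i\in J}z_i(x'_i).
$$

We claim that, for all $x,x'\in\mathcal X$,

$$
\sum_{z\in\mathcal L_x}\phi_{x'}(z)=\prod_{i\in J}1\{x_i=x'_i\}\pmod 2. \tag{19}
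$$

Consider a node of the subtree of $x$, and let $J'$ be the set of indices of $J$ not yet read there. We show by induction from the leaves that the sum of $\prod_{i\in J'}z_i(x'_i)$ over the leaves below this node equals $\prod_{i\in J'}1\{x_i=x'_i\}$ modulo 2.

At a leaf both sides are 1, and at a node with one child nothing changes. Suppose the node reads $u_i$ with $i\in J$. Below each child, $z_i$ is fixed, and by induction the remaining factors have the same sum for both children. It remains to add the two values of $z_i(x'_i)$. If $x'_i=x_i$, they are 0 and 1, and their sum is 1. Otherwise this bit was fixed before $u_i$ was read, so the two values are equal and their sum is 0. This proves (19).

By (19), the functions $\phi_{x'}$, $x'\in\mathcal X$, are linearly independent on $\mathcal C$. Hence

$$
|\mathcal C|\ge|\mathcal X|\ge\ell^{n/2}/4 .
$$

Combining this with (18), and letting $n\to\infty$ and then $\epsilon\to0$, gives $R(0,\theta)\ge\frac12\log\ell$. ∎
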